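# Random cuts of star bodies of large entropy, and the exceptional directions of a subgaussian measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a star body in $\mathbb R^n$ be covered by $e^{\alpha k}$ unit balls, with $\alpha$ arbitrary. We show that $k$ random slabs, drawn from any symmetric, nearly isotropic subgaussian law, cut it down to radius $O(\sqrt{n/k})$ with high probability when $C\log n\le k\le n$. The constants depend on $\alpha$ and on the subgaussian constant, and the order $\log n$ is optimal. In the same range we find the critical $\alpha$ for half-spaces, in terms of a small ball probability. The proofs rest on a central limit theorem which needs no independence of coordinates. It also shows that, outside polynomially many caps, all marginals of a subgaussian vector are close to Gaussian scale mixtures.

## 1 Introduction

We study what is left of a star body after a few random cuts, in the setting of Milman and Pajor [M-P]. A random vector $\xi$ in $\mathbb R^n$ is *$b$-subgaussian* if
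$$\mathbb E\,e^{(x,\xi)}\le e^{b^2|x|^2/2}\qquad\text{for all }x\in\mathbb R^n .$$
We write $X\in M_n(a)$ if $X$ is symmetric, $\sqrt n\,X$ is $a$-subgaussian, and $\mathbb E(x,X)^2\ge |x|^2/n$ for all $x$. The coordinates of $X$ may be dependent and its law may be discrete.

Throughout, $n\ge2$ and $D$ is the Euclidean unit ball. A *star body* is a set $K$ such that $[0,x]\subset K$ whenever $x\in K$. The least number of translates of $D$ covering $K$ is $N(K,D)$. We put
$$\mathrm{Cyl}_k(t,u_1,\dots,u_k)=\bigcap_{i\le k}\{x:(x,u_i)\le t\},\qquad \mathrm{Slab}_k(t,u_1,\dots,u_k)=\bigcap_{i\le k}\{x:|(x,u_i)|\le t\}.$$
Laws on the line are compared in the $L_1$ Wasserstein distance $W$. The class $\mathcal G$ of *Gaussian scale mixtures* consists of the laws of $\sigma g$, where $g$ is standard Gaussian and $\sigma\ge0$ is integrable and independent of $g$.

By Theorem 3 of [M-P], if $N(K,D)\le e^{\alpha k}$ with $\alpha=\alpha(a)$ small, then $k$ random half-spaces cut $K$ down to radius $O(\sqrt{n/k})$. Corollary 4 there states the same for slabs, for every $\alpha$ and every $k\le n$. Its proof is omitted, and the argument indicated needs
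$$\mathbb P\big(|(y,X)|\ge v/\sqrt n\big)\ge p\qquad\text{for all }y\in S^{n-1}\tag{1}$$
with $p$ close to $1$. This is available for Gaussian vectors, but not throughout $M_n(a)$. For random signs, $(e_1-e_2,X)$ vanishes with probability $1/2$, and we shall see that the corollary is then false for $k$ of order $\log n$.

The later general methods of [K-M], [M-P-T] and [Me] also require the complexity of the set to be a small multiple of $k$. Arbitrary constants are reached in [L-P-R-T-V], for convex bodies of bounded volume ratio and matrices with independent entries.

This raises a question. How many directions like $e_1-e_2$ can a subgaussian measure have, and can a star body escape the cuts by growing its spikes along them? Our main result says that it cannot escape once $k\gg\log n$.

**Theorem.** *Let $X_1,\dots,X_k\in M_n(a)$ be i.i.d., let $\alpha>0$, and let $K$ be a star body with $N(K,D)\le e^{\alpha k}$. If $C(a,\alpha)\log n\le k\le n$, then with probability at least $1-2e^{-c(a)k}$,*
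$$\mathrm{Slab}_k\big(1/\sqrt k,X_1,\dots,X_k\big)\cap K\subset e^{A(a)(1+\alpha)}\sqrt{n/k}\;D .$$

For half-spaces, assuming (1) and $C\log n\le k\le n$, we show that every $\alpha<p\log2$ is admissible and that no $\alpha>p\log 2$ is admissible in general. A union bound gives only $\alpha<-\log(1-p/2)$.

We answer the first half of the question in Section 5. For a $b$-subgaussian $\xi$ and $\eta>0$, there are unit vectors $u_1,\dots,u_m$, with $m\le n^{C(b,\eta)}$, such that the law of $(y,\xi)$ is within $\eta$ of $\mathcal G$ for *every* $y\in D$ with $\max_j(y,u_j)\le c(b,\eta)$. This is Lindeberg's condition, with polynomially many directions in place of the coordinates. A linear number of directions does not suffice.

The theorems on typical marginals of Sudakov [Su] and his successors ([D-F], [W], [B], [B-C-G]; see also [K]) need weaker assumptions, but they control only the measure of the exceptional set. That says nothing about a prescribed family of $e^{\alpha k}$ spikes.

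## 2 Preliminaries

We write $\mathrm{KL}(P|Q)$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information. We use their standard properties, in particular
$$\mathbb E_Pf\le \mathrm{KL}(P|Q)+\log\mathbb E_Qe^f\tag{2}$$
and, for an event $E$,
$$|P(E)-Q(E)|\le\sqrt{\mathrm{KL}(P|Q)/2},\qquad P(E)\log\frac1{Q(E)}\le \mathrm{KL}(P|Q)+\log2 .\tag{3}$$
If $G$ is a standard Gaussian vector independent of $U$, then $I(U;U+G)\le\frac12\mathbb E|U|^2$. Observing one more variable, which takes $r$ values, increases mutual information by at most $\log r$.

The operator, Hilbert–Schmidt and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{HS}$ and $\|\cdot\|_1$. The scalar product is extended bilinearly to $\mathbb C^n$. The following lemma is a variant of the information bound of Russo and Zou [R-Z].

**Lemma 1.** *Let $\xi$ be $b$-subgaussian and let $Z$ be any random variable. Let $A$ be a real symmetric matrix with $\|A\|\le\Lambda$ and let $w\in\mathbb C^n$, both functions of $Z$. Then*
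$$\mathbb E|(A\xi,\xi)|\le 2b^2\,\mathbb E\|A\|_1+4b^2\Lambda\, I(\xi;Z),\qquad \mathbb E|(\xi,w)|\le Cb\sqrt{1+I(\xi;Z)}\,\big(\mathbb E|w|^2\big)^{1/2}.$$

**Proof.** Replacing $A$ by $|A|$, assume $A\ge0$. For a fixed such $A$ put $B=A/(2b^2\Lambda)$. Then
$$\mathbb E e^{(B\xi,\xi)/2}=\mathbb Ee^{(B^{1/2}G,\xi)}\le\det(\mathrm{Id}-b^2B)^{-1/2}\le e^{b^2\operatorname{tr}B}.$$
Apply (2) to $f=(B\xi,\xi)/2-b^2\operatorname{tr}B$, with $P$ the law of $(\xi,Z)$ and $Q$ the product of its marginals. This gives the first inequality. For the second, take for $A$ the projections onto the lines spanned by $\operatorname{Re}w$ and by $\operatorname{Im}w$, and use Cauchy–Schwarz. $\square$

We take two facts from [M-P, Lemma 1 and (6)]. First, every $X\in M_n(a)$ satisfies (1) with $v=1/2$ and some $p=p(a)>0$. Second, for $k\le n$ independent copies of $X$, with probability at least $1-e^{-n}$,
$$\sum_{i\le k}(x,X_i)^2\le90a^2|x|^2\qquad\text{for all }x.\tag{4}$$

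Finally, every Gaussian variable $\zeta$, centered or not, satisfies
$$\mathbb P(|\zeta|\le t)\le Ct\,(\mathbb E\zeta^2)^{-1/2}.\tag{5}$$
Indeed, if $\mathbb E\zeta^2=1$, its density on $[-1/4,1/4]$ is bounded by an absolute constant.

## 3 Marginals in a subgaussian direction

Let $Y$ have law $\nu$ on $D$, with mean $\bar y$ and covariance $\Sigma$. We call $\nu$ *$\varepsilon$-regular* if $\|\Sigma\|\le\varepsilon$ and
$$\operatorname{Var}\big(M(Y-\bar y),Y-\bar y\big)\le\varepsilon\operatorname{tr}(M^2\Sigma)\qquad\text{for every symmetric matrix }M.$$
This is a non-isotropic form of the second-order correlation condition of [B-C-G].

We first show that a measure becomes regular once $O(\log n)$ bits are revealed. This is a pinning lemma in the spirit of [Mo], [R-T] and [E]. The use of von Neumann entropy to bound the cost of conditioning comes from quantum information theory; compare [B-H].

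**Lemma 2.** *Let $Y$ take finitely many values in $D$, and let $\varepsilon>0$. There is a finitely valued random variable $Z$ such that $I(Y;Z)\le12\varepsilon^{-1}\log n$ and every conditional law $\nu_z$ of $Y$ given $Z=z$ is $\varepsilon$-regular.*

**Proof.** Put $\tilde y=(1,y)\in\mathbb R^{n+1}$ and $L=2/\varepsilon$. For a probability $\nu$ on the values of $Y$, let
$$\rho(\nu)=\int\tilde y\otimes\tilde y\,d\nu,\qquad\Phi(\nu)=\operatorname{tr}\rho(\nu)\log\rho(\nu),\qquad\Psi=H+L\Phi,$$
where $H$ is Shannon entropy. As $1\le\operatorname{tr}\rho\le2$, the oscillation of $\Phi$ is at most $2\log(2n+2)\le6\log n$.

Among the finite decompositions $\sum\pi_z\nu_z$ of the law of $Y$, with $\pi_z>0$, choose one maximizing $\sum\pi_z\Psi(\nu_z)$. It exists because the convex hull of the graph of $\Psi$ is compact. This defines $Z$. Comparison with the trivial decomposition gives $I(Y;Z)\le6L\log n$.

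Fix $z$, and take expectations under $\nu_z$. If $\mathbb Eh=0$, splitting $\nu_z$ into $(1\pm th)\nu_z$ cannot increase the maximum. Hence the second derivative of $\Psi((1+th)\nu_z)$ at $t=0$ is nonpositive. The range of $\rho$ does not change for small $t$. In an eigenbasis of this range, with eigenvalues $\rho_i$ and with $\Delta=\mathbb E\,h\,\tilde Y\otimes\tilde Y$, we obtain
$$\frac{\mathbb Eh^2}{L}\ge\sum_{i,j}\Delta_{ij}^2\,\frac{\log\rho_i-\log\rho_j}{\rho_i-\rho_j}\ge\sum_{i,j}\frac{2\Delta_{ij}^2}{\rho_i+\rho_j}.$$
The middle quotient means $1/\rho_i$ when $\rho_i=\rho_j$. By Cauchy–Schwarz, $(\operatorname{tr}\tilde M\Delta)^2\le L^{-1}\mathbb Eh^2\operatorname{tr}(\tilde M^2\rho)$ for symmetric $\tilde M$. Taking for $h$ the centered form $(\tilde M\tilde Y,\tilde Y)$ gives
$$\operatorname{Var}(\tilde M\tilde Y,\tilde Y)\le L^{-1}\,\mathbb E|\tilde M\tilde Y|^2 .$$

Let $B(t,y)=y-t\bar y$, so that $\|B\|^2\le2$, and let $e_0=(1,0)$. The choice $\tilde M=B^*MB$ gives the required bound for quadratic forms. The choice $\tilde M=\frac12(e_0\otimes B^*w+B^*w\otimes e_0)$ gives $\operatorname{Var}(w,Y)\le|w|^2/L$. $\square$

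For $x\in\mathbb R^n$, let $d_\nu(x)$ be the $W$-distance between the law of $(x,Y)$, where $Y\sim\nu$, and the Gaussian law with the same mean and variance. Our main tool is a form of Sudakov's theorem in which the random direction may have any subgaussian law.

**Theorem 3.** *For all $b,\eta>0$ there is $\varepsilon=\varepsilon(b,\eta)>0$ such that, in every dimension,*
$$\mathbb E\,d_\nu(\xi)\le\eta$$
*for every $\varepsilon$-regular probability $\nu$ on $D$ and every $b$-subgaussian $\xi$.*

As in the Stein–Tikhomirov method [T], we study the error in the differential equation of the Gaussian characteristic function. Regularity allows this error to be recovered from a very noisy observation of $\xi$. By Lemma 1, it then has little correlation with $\xi$.

**Proof.** Suppose first that $Y$ is centered. Put $\varphi(x)=\mathbb E_Ye^{i(x,Y)}$ and $q(x)=(\Sigma x,x)$. We show that
$$\mathbb E\,|\varphi(\xi)-e^{-q(\xi)/2}|\longrightarrow0\qquad\text{as }\varepsilon\to0,\tag{6}$$
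uniformly in $n$, $\nu$ and $\xi$, for fixed $b$. Below, $\varepsilon<1$ and $C_b$ depends only on $b$.

*1) Splitting the spectrum.* Diagonalize $\Sigma$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and put $\lambda_{n+1}=0$. Their sum is at most $1$. Fix $\gamma,\omega\in(0,1)$ and let $\Gamma=e^{1/\gamma}$.

Call $s\in\{0,\dots,n\}$ a *break* if $s\lambda_{s+1}\le\gamma$. Both $0$ and $n$ are breaks. If $s<t$ are consecutive breaks, then
$$\gamma\log\frac t{s+1}\le\sum_{s<l<t}\frac\gamma l\le\sum_l\lambda_l\le 1,$$
so $t\lambda_{s+1}\le\Gamma(s+1)\lambda_{s+1}\le\Gamma$.

The *mass* of an interval $J$ is $m=\sum_{l\in J}\lambda_l$. Start from the intervals between consecutive breaks. Merge two neighbours whenever their total mass is at most $\omega$, until this is no longer possible. At most $3/\omega$ blocks remain. Each block $J=(s,t]$, with $\Lambda=\lambda_{s+1}\le\varepsilon$, satisfies
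$$s\Lambda\le\gamma,\qquad\text{and either}\quad m\le\omega\quad\text{or}\quad|J|\Lambda\le\Gamma.$$

For such a block, let $\xi'$ and $\xi''$ be the projections of $\xi$ on the coordinates $[1,s]$ and $J$. Since $q$ is additive over blocks, telescoping bounds the left side of (6) by the sum over the blocks of
$$E_J=\mathbb E\,\big|\varphi(\xi'+\xi'')-\varphi(\xi')e^{-q(\xi'')/2}\big| .$$

*2) Preparing one block.* Let $U$ be the projection of $Y$ on $\mathbb R^J$ and $\Sigma_J$ its covariance. Note that $\|\Sigma_J\|_{HS}^2\le\Lambda$. For symmetric $M$ on $\mathbb R^J$, regularity gives
$$\operatorname{Var}(MU,U)\le\varepsilon\min\big(\|M\|^2,\Lambda\|M\|_{HS}^2\big).$$
By duality, every complex function $h$ of $Y$ satisfies
$$|\mathbb E_YhU|^2\le\Lambda\,\mathbb E_Y|h|^2,\qquad\|\mathbb E_Yh(U\otimes U-\Sigma_J)\|_{HS}^2\le\varepsilon\Lambda\,\mathbb E_Y|h|^2.\tag{7}$$
Summing over coordinates extends (7) to tensor valued $h$. For real $h$ with $|h|\le1$, the matrix $A=\mathbb E_Yh(U\otimes U-\Sigma_J)$ also satisfies
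$$\|A\|_1\le\sqrt\varepsilon,\qquad\|A\|\le2\Lambda.\tag{8}$$

Let $Z_1=\xi'+\gamma^{1/4}G'$, where $G'$ is an independent standard Gaussian vector in $\mathbb R^s$. Then $\Lambda I(\xi;Z_1)\le b^2\sqrt\gamma$. From now on let
$$h=e^{i(Z_1,Y)},\qquad f(x)=\mathbb E_Y\,he^{i(x,U)}\quad(x\in\mathbb R^J).$$
As $\mathbb E|(G',Y)|\le1$, we have $E_J\le2\gamma^{1/4}+E_J'$, where
$$E'_J=\mathbb E\,|f(\xi'')-f(0)e^{-q(\xi'')/2}| .$$

*3) Blocks with $m\le\omega$.* Put $u=(\xi'',U)$, so that $q(\xi'')=\mathbb E_Yu^2$. By Taylor's formula,
$$|f(\xi'')-f(0)e^{-q(\xi'')/2}|\le|\mathbb E_Yhu|+\tfrac12|\mathbb E_Yh(u^2-q(\xi''))|+\mathbb E_Y|u|^3 .$$
The first two terms involve a linear and a quadratic form in $\xi$, whose coefficients are functions of $Z_1$. We bound them by Lemma 1, (7) and (8). For the third, regularity gives $\mathbb E|U|^4\le m^2+\varepsilon m$. Hence $\mathbb E|u|^3\le C_b\mathbb E|U|^3\le C_b\,m\sqrt{m+\varepsilon}$. Altogether,
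$$E_J'\le C_b\big(\gamma^{1/4}+\sqrt\varepsilon+m\sqrt{\omega+\varepsilon}\big).\tag{9}$$

*4) Blocks with $|J|\Lambda\le\Gamma$.* For $\theta\in[0,1]$ put
$$x=\theta\xi'',\qquad S=\nabla f(x)+f(x)\Sigma_Jx .$$
Differentiating $f(\theta\xi'')e^{-(1-\theta^2)q(\xi'')/2}$ in $\theta$ gives
$$E_J'\le\int_0^1\mathbb E|(\xi'',S)|\,d\theta.$$
Fix $\theta$. By (7), $\mathbb E|S|^2\le C_b\Lambda$.

Let $\sigma^2=\Gamma/\gamma$ and $Z_2=x+\sigma G$, where $G$ is an independent standard Gaussian vector in $\mathbb R^J$. Let $Z_3$ be $f(x)$ rounded with error at most $\sqrt\varepsilon$, so that $Z_3$ takes at most $C/\varepsilon$ values. For $Z=(Z_1,Z_2,Z_3)$,
$$\Lambda\big(1+I(\xi;Z)\big)\le\varepsilon+b^2\sqrt\gamma+\frac{b^2|J|\Lambda}{\sigma^2}+\varepsilon\log\frac C\varepsilon\le C_b(\sqrt\gamma+\sqrt\varepsilon).\tag{10}$$

We claim that $S$ is nearly a function of $Z$. Consider the $Z$-measurable vector
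$$F=\mathbb E_Y\big[\,iU\,h\,e^{i(Z_2,U)+\sigma^2|U|^2/2}\big].$$
Write
$$e^{i\sigma(G,U)+\sigma^2|U|^2/2}=1+i\sigma(G,U)+r(U).$$
A Gaussian integration shows that $r(U)$ is orthogonal to the affine functions of $G$, and that
$$\mathbb E_G\,r(U)\overline{r(U')}=\sum_{l\ge2}\frac{\sigma^{2l}}{l!}(U,U')^l.$$
Put $h_x=he^{i(x,U)}$, so that $\mathbb E_Yh_x=f(x)$. Then
$$R:=F+f(x)\Sigma_JZ_2-S=-\sigma\,\mathbb E_Y\big[h_x(U\otimes U-\Sigma_J)\big]G+i\,\mathbb E_Y\big[h_x\,r(U)\,U\big].$$
Consequently,
$$\mathbb E_G|R|^2\le\sigma^2\varepsilon\Lambda+\sum_{l\ge2}\frac{\sigma^{2l}}{l!}\big|\mathbb E_Yh_xU^{\otimes(l+1)}\big|^2 .$$
For $l\ge2$, both parts of (7) and $|U|\le1$ give
$$\big|\mathbb E_Yh_xU^{\otimes(l+1)}\big|\le\sqrt{\varepsilon\Lambda}+\|\Sigma_J\|_{HS}\,\big|\mathbb E_Yh_xU^{\otimes(l-1)}\big|\le\sqrt{\varepsilon\Lambda}+\Lambda\le2\sqrt{\varepsilon\Lambda}.$$
Thus $\mathbb E|R|^2\le4\varepsilon\Lambda e^{\sigma^2}$. Also
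$$\mathbb E|(Z_3-f(x))\Sigma_JZ_2|^2\le\varepsilon\Lambda(b^2+\sigma^2).$$
The vector $F+Z_3\Sigma_JZ_2$ is a function of $Z$, and $\bar S=\mathbb E[S\,|\,Z]$ is the best such approximation of $S$ in $L_2$. Therefore
$$\mathbb E|S-\bar S|^2\le C_b\,\varepsilon\Lambda e^{\sigma^2},\qquad\mathbb E|\bar S|^2\le C_b\Lambda .$$

Bound $(\xi'',S-\bar S)$ by Cauchy–Schwarz, using $\mathbb E|\xi''|^2\le b^2|J|$. Bound $(\xi'',\bar S)$ by Lemma 1 and (10). This gives
$$E'_J\le C_b\big(\sqrt{\varepsilon\Gamma}\,e^{\Gamma/2\gamma}+\gamma^{1/4}+\varepsilon^{1/4}\big).\tag{11}$$

*5) Conclusion.* By (9) and (11), the left side of (6) is at most
$$C_b\Big(\sqrt{\omega+\varepsilon}+\omega^{-1}\big(\gamma^{1/4}+\varepsilon^{1/4}+\sqrt{\varepsilon\Gamma}\,e^{\Gamma/2\gamma}\big)\Big).$$
Choosing $\omega$, then $\gamma$, then $\varepsilon$ small proves (6).

For general $\nu$, the vector $(Y-\bar y)/2$ is centered, $\varepsilon$-regular and lies in $D$. Apply (6) to it and to $2t\xi$, for $t$ in bounded intervals. It follows that
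$$\kappa(\xi)=\int_{\mathbb R}\big|\mathbb E_Ye^{it(\xi,Y-\bar y)}-e^{-t^2q(\xi)/2}\big|\,e^{-|t|}\,dt$$
tends to $0$ in mean, with the same uniformity.

The laws with second moment at most $Q$ form a $W$-compact set. So there is $\eta'=\eta'(Q,\eta)>0$ such that $q(\xi)\le Q$ and $\kappa(\xi)\le\eta'$ imply $d_\nu(\xi)\le\eta/3$. Since $d_\nu\le2\sqrt q$ and $\mathbb Eq(\xi)\le b^2$,
$$\mathbb E\,d_\nu(\xi)\le\frac\eta3+\frac{2b^2}{\sqrt Q}+\frac{2\sqrt Q}{\eta'}\,\mathbb E\kappa(\xi).$$
Take $Q$ large and then $\varepsilon$ small. $\square$

## 4 Cutting star bodies of large entropy

The next statement replaces the union bound. The parameter $\alpha$ in it may be arbitrarily large, even if $p$ is small.

**Theorem 4.** *Let $b,v,\alpha>0$ and $0<\theta<p\le1$. There are $c,A>0$, depending only on $v,p,\theta$, and $C=C(b,v,p,\theta,\alpha)$ with the following property. Let $\xi_1,\dots,\xi_k$ be independent copies of a $b$-subgaussian vector $\xi$ in $\mathbb R^n$, where $k\ge C\log n$. Let $T\subset D$ have at most $e^{\alpha k}$ points, and assume that $\mathbb P(|(y,\xi)|\ge v)\ge p$ for every $y\in T$. Put $\delta=e^{-A(1+\alpha)}$. Then, with probability at least $1-e^{-ck}$,*
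$$\#\{i:|(y,\xi_i)|\ge\delta\}\ge\theta k\qquad\text{for every }y\in T.$$

**Proof.** Put $\tau=(p-\theta)/3$ and $c=\tau^2$. Suppose that the conclusion fails on an event of probability greater than $e^{-ck}$. Let $\Xi=(\xi_1,\dots,\xi_k)$ be the sample conditioned on this event, and let $Y$ be the first point of $T$ at which the conclusion fails.

Take $Z$ from Lemma 2, conditionally independent of $\Xi$ given $Y$, with $\varepsilon=\varepsilon(b,\delta^2)$ from Theorem 3. For $C=12/(c\varepsilon)$,
$$I(\Xi;Z)\le I(Y;Z)\le ck,\qquad I(\Xi;Y,Z)=I(\Xi;Y)\le\alpha k.$$

Let $j$ be an independent uniform index and $P$ the law of $(\xi_j,Y,Z)$. Let $\mu$ be the law of $\xi$, and put $Q=\mu\otimes P_{Y,Z}$. Relative entropy is convex, and superadditive with respect to product measures. Hence, for $R=Z$ and for $R=(Y,Z)$,
$$k\,\mathrm{KL}(P_{\xi_j,R}\,|\,\mu\otimes P_R)\le\mathrm{KL}(P_{\Xi,R}\,|\,\mu^{\otimes k}\otimes P_R)\le ck+I(\Xi;R).$$
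Thus $\mathrm{KL}(P|Q)\le1+\alpha$. Moreover, by (3), $P$ and $Q$ differ by at most $\tau$ on events which do not involve $Y$.

On triples $(x,y,z)$, consider the event
$$B=\Big\{\int(x,y')^2\,d\nu_z(y')\ge\tau v^2\Big\}.$$
Chebyshev's inequality, conditionally on $(x,z)$, gives $Q(B^c\cap\{|(x,y)|\ge v\})\le\tau$. So $Q(B)\ge p-\tau$, and therefore $P(B)\ge p-2\tau$. By the choice of $Y$, we have $P(|(x,y)|\ge\delta)\le\theta=p-3\tau$. The event $E=B\cap\{|(x,y)|<\delta\}$ thus has $P(E)\ge\tau$.

On the other hand, for $(x,z)$ in $B$, comparison with a Gaussian law and (5) give
$$\nu_z\{y:|(x,y)|<\delta\}\le\frac{C_0\,\delta}{v\sqrt\tau}+\frac{d_{\nu_z}(x)}\delta ,$$
where $C_0$ is absolute. By Theorem 3, $Q(E)\le C_1\delta$ with $C_1=C_1(v,\tau)$. Now (3) yields
$$\tau\log\frac1{C_1\delta}\le1+\alpha+\log2,$$
which is false when $A=A(v,\tau)$ is large. $\square$

We can now prove the theorem of the introduction.

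**Theorem 5.** *For $a,\alpha>0$ there are positive $c(a)$, $A(a)$ and $C(a,\alpha)$ such that the following holds. Let $C\log n\le k\le n$, let $X_1,\dots,X_k\in M_n(a)$ be i.i.d., and let $K$ be a star body with $N(K,D)\le e^{\alpha k}$. Then, with probability at least $1-2e^{-ck}$,*
$$\mathrm{Slab}_k\big(1/\sqrt k,X_1,\dots,X_k\big)\cap K\subset e^{A(1+\alpha)}\sqrt{n/k}\;D.$$

**Proof.** We use Theorem 4 with $\xi_i=\sqrt nX_i$, $v=1/2$, $p=p(a)$ and $\theta=p/2$. Put
$$\beta=\frac{40a}{\delta\sqrt\theta},\qquad\rho=\beta\sqrt{n/k}.$$
The set $\rho^{-1}K\cap S^{n-1}$ contains a $(2/\rho)$-net $T$ of at most $e^{\alpha k}$ points. Assume (4), and the conclusion of Theorem 4 for $T$.

Let $x\in K$ with $|x|=\rho$, and choose $y\in T$ with $|x/\rho-y|\le2/\rho$. By (4),
$$\#\{i:|(x/\rho-y,\xi_i)|\ge\delta/2\}\le\frac{1440\,a^2n}{\rho^2\delta^2}<\theta k .$$
Hence $|(x/\rho,\xi_i)|>\delta/2$ for some $i$. As $a\ge1$, this gives $|(x,X_i)|>\beta\delta/(2\sqrt k)>1/\sqrt k$. The intersection of $K$ with the slabs is star shaped and misses $\rho S^{n-1}$, so it lies in $\rho D$. $\square$

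**Theorem 6.** *Let $v>0$, $0<p<1$ and $0<\alpha<p\log2$. There are $c,C,\beta>0$, depending only on $a,v,p,\alpha$, such that the following holds. Let $C\log n\le k\le n$, let $X_1,\dots,X_k\in M_n(a)$ be i.i.d. and satisfy (1), and let $K$ be a star body with $N(K,D)\le e^{\alpha k}$. Then, with probability at least $1-3e^{-ck}$,*
$$\mathrm{Cyl}_k\big(1/\sqrt k,X_1,\dots,X_k\big)\cap K\subset\beta\sqrt{n/k}\;D.$$

**Proof.** Choose $0<\kappa<\theta<p$ with $\alpha+\kappa\log(e/\kappa)<\theta\log2$. Take $\delta$ from Theorem 4, put $\beta=40a/(\delta\sqrt\kappa)$, and define $\xi_i$, $\rho$ and $T$ as above.

Multiplying the $\xi_i$ by independent signs changes neither their law nor the sets $\{i:|(y,\xi_i)|\ge\delta\}$. If such a set has at least $\theta k$ elements, the probability over the signs that $(y,\xi_i)\ge\delta$ for fewer than $\kappa k$ indices is at most $2^{-\theta k}(e/\kappa)^{\kappa k}$. Hence, with probability at least $1-2e^{-ck}$, every $y\in T$ satisfies $(y,\xi_i)\ge\delta$ for at least $\kappa k$ indices. The preceding proof now applies with $\kappa$ in place of $\theta$. $\square$

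The restrictions on $k$ and on $\alpha$ are both needed.

**Proposition 7.** *1) For every $C>0$ there is $\alpha$ with the following property. For large $n$ and $k=\lceil C\log n\rceil$, there is a star body $K$ with $N(K,D)\le e^{\alpha k}$ which meets the kernel of every $k\times n$ sign matrix at a point of norm $n$.*

*2) If $0<p<1$ and $\alpha>p\log2$, there are $a,v$ for which the conclusion of Theorem 6 fails, whatever $c,C,\beta$ are.*

**Proof.** 1) Fix an integer $s>C\log(s+1)$. Sums of $s$ columns of a sign matrix take at most $(s+1)^k$ values, which is less than $\binom ns$ for large $n$. So the kernel contains $1_S-1_{S'}$ for two distinct $s$-sets $S,S'$. Let $K$ be the union of $D$ and the segments of length $n$ from the origin in all these directions. Then $N(K,D)\le n^{2s+2}$, and $\alpha=(2s+2)/C$ works.

2) Choose $p<p'<1$ and $\tau>0$ such that
$$\alpha':=(p'+\tau)\log(2+2\tau)+\tau<\alpha.$$
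Let $X=\zeta G/\sqrt{p'n}$, where $\zeta$ is Bernoulli with mean $p'$ and independent of the standard Gaussian vector $G$. Then $X\in M_n(1/\sqrt{p'})$, and (1) holds for small $v$.

Take $n=Lk$, with $L=L(\tau)$ a large integer, and let $k\to\infty$. With probability tending to $1$, the number $r$ of nonzero $X_i$ is at most $(p'+\tau)k$, and the matrix they form has condition number at most $1+\tau$. Comparing Gaussian densities in $\mathbb R^r$ then shows that the cone $\{y:(y,X_i)\le0\text{ for all }i\}$ has spherical measure at least $(2+2\tau)^{-r}$.

With probability tending to $1$, this cone therefore contains one of $\lceil e^{\alpha'k}\rceil$ independent uniform directions $y_l$. By Fubini's theorem, the same holds for some fixed choice of the $y_l$. The body $K=D\cup\bigcup_l[0,ky_l]$ has $N(K,D)\le e^{\alpha k}$ for large $k$, and a point of norm $k$ survives the cuts. $\square$

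**Remarks.** (i) The radius in Theorem 5 must be exponential in $\alpha$. Take $n=2k$, and let $K$ be a $(k+1)$-dimensional ball of radius $(e^{\alpha/2}-1)/2$. Then $N(K,D)\le e^{\alpha k}$, and some diameter of $K$ is orthogonal to all the $X_i$.

(ii) By Proposition 7, $C(a,\alpha)$ cannot be bounded in $\alpha$. Our proof gives an iterated exponential, and we do not know the true growth.

## 5 Applications

We return to the number of exceptional directions of a subgaussian measure.

**Theorem 8.** *For $b,\eta>0$ there is $C=C(b,\eta)$ with the following property. For every $b$-subgaussian $\xi$ in $\mathbb R^n$ there are unit vectors $u_1,\dots,u_m$, with $m\le n^C$, such that the law of $(y,\xi)$ is within $W$-distance $\eta$ of $\mathcal G$ for every*
$$y\in D\cap\mathrm{Cyl}_m\big(\eta/(8b),u_1,\dots,u_m\big).$$

**Proof.** Put $c=\eta/(8b)$. Call $y\in D$ *bad* if the law of $(y,\xi)$ is farther than $\eta$ from $\mathcal G$. We may assume $c<1$, since otherwise no point is bad. All these laws have second moment at most $b^2$. By compactness, the bad points fall into at most $r(b,\eta)$ classes, within each of which the laws are $\eta/4$-close.

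Let $T$ be a finite nonempty subset of one class and let $Y$ be uniform on $T$. Take $Z$ from Lemma 2 with $\varepsilon=\varepsilon(b,\eta/4)$, and let $\xi$ be independent of $(Y,Z)$. Write $\bar y_z$ and $\Sigma_z$ for the mean and covariance of $\nu_z$.

The law of $(Y,\xi)$ is a mixture of laws from the class, so its distance from $\mathcal G$ exceeds $3\eta/4$. By Theorem 3, it is within $\eta/4+b\,\mathbb E|\bar y_Z|$ of the law of $(\Sigma_Z\xi,\xi)^{1/2}g$, which belongs to $\mathcal G$. Hence $\mathbb E|\bar y_Z|\ge4c$.

Let $u_z$ be a unit vector with $(\bar y_z,u_z)=|\bar y_z|$. Then $\mathbb E(Y,u_Z)\ge4c$, so $(Y,u_Z)\ge2c$ with probability at least $2c$. By (3) and the bound on $I(Y;Z)$, this event still has probability at least $n^{-C'}$ when $Y$ and $Z$ are made independent, where $C'=C'(b,\eta)$. Thus some cap $\{(y,u)\ge2c\}$ contains a fraction at least $n^{-C'}$ of $T$.

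Start from a maximal $c$-separated subset of the class, which has at most $(3/c)^n$ points, and remove such caps repeatedly. After at most $n^{C'+1}\log(3/c)+1$ steps nothing is left. The corresponding caps $\{(y,u)>c\}$ cover the whole class. Doing this for each class completes the proof. $\square$

Inner products of independent random vectors have been studied for log-concave laws in [J-L-V], and for large subsets of the discrete cube in [R-Y]. Theorem 8 covers all subgaussian laws.

**Corollary 9.** *Let $\xi,\xi'$ be independent $b$-subgaussian vectors in $\mathbb R^n$. For fixed $b$, the $W$-distance from the law of $(\xi,\xi')/\sqrt n$ to $\mathcal G$ tends to $0$ as $n\to\infty$, uniformly in the two laws.*

**Proof.** Fix $\eta$ and put $y=\xi'/(2b\sqrt n)$. The determinant bound in the proof of Lemma 1 gives $\mathbb E e^{|\xi'|^2/4b^2}\le2^{n/2}$, so $y\in D$ outside an event of exponentially small probability. Each of the at most $n^C$ inequalities in Theorem 8 also fails with exponentially small probability. Condition on $\xi'$ and use the convexity of $\mathcal G$. The exceptional event contributes $o(1)$, since $\mathbb E(\xi,\xi')^2\le b^4n$. $\square$

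For independent coordinates, the $2n$ vectors $\pm e_i$ suffice in Theorem 8, with a suitable level $c(b,\eta)$. One might expect $O(n)$ directions to suffice in general, but they do not.

**Proposition 10.** *There is $\eta_0>0$ such that, for all $c\in(0,1)$ and $L>0$, some $\sqrt2$-subgaussian vector $\xi$ in some $\mathbb R^n$ has the following property. The unit vectors $y$ for which the law of $(y,\xi)$ is farther than $\eta_0$ from $\mathcal G$ cannot be covered by $Ln$ caps $\{(y,u)>c\}$ with $|u|=1$.*

**Proof.** We use the homology cover of a graph of large girth, as in [A-G-S]. Fix a small $t\le c^2/2$. Take a finite $d$-regular bipartite graph with edge set $E$, whose girth $r$ satisfies $(1-t)^{r-1}\le t$. For each edge $e=ww'$ and each $s\in\mathbb Z_2^E$, join $(w,s)$ to $(w',s+1_e)$. Let $V$ be a connected component of the resulting graph, which is again $d$-regular and bipartite. If $(w,s)$ and $(w,s')$ are distinct points of $V$, then $s+s'$ is a nonzero cycle modulo $2$, so it has at least $r$ nonzero coordinates.

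Consider the centered Gaussian process on $\mathbb Z_2^E$ with covariance $(1-t)^{|s-s'|}/(2t)$, where $|s-s'|$ is the Hamming distance. Write its value at the second coordinate of $x\in V$ as $\theta_x=(G,p_x)$, with $G$ standard Gaussian in $\mathbb R^V$. Increments along edges of $V$ have variance $1$. The covariance of the increments along two distinct edges has absolute value at most $t/2$ if they lie over different elements of $E$, and at most $(1-t)^{r-1}$ otherwise. So the vectors $p_{x'}-p_x$, indexed by the edges, are unit vectors whose mutual scalar products are at most $t$ in absolute value.

For some $\ell=O(t^{-2}\log d)$, there are $d$ unit vectors in $\mathbb R^\ell$ with the same property. At each vertex, assign them to the $d$ incident edges. Put $A_x=1+\cos\theta_x$ on one side of $V$ and $A_x=1+\sin\theta_x$ on the other. With independent standard Gaussian vectors $G_x\in\mathbb R^\ell$, let
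$$\xi=\big(G,\ (\sqrt{A_x}\,G_x)_{x\in V}\big)\in\mathbb R^n,\qquad n=(1+\ell)|V| .$$
This vector is $\sqrt2$-subgaussian. For an edge $xx'$, with $x$ on the first side, define $y$ so that $\sqrt3\,y$ has $p_{x'}-p_x$ in the first block, the two assigned vectors in the blocks $x$ and $x'$, and zeros elsewhere. This gives $d|V|/2$ unit vectors with mutual scalar products at most $t$.

With $\zeta=\theta_{x'}-\theta_x$, the variable $\sqrt3\,(y,\xi)$ has the law of $\zeta+\sqrt B\,g$, where
$$B=2+\cos\theta_x+\sin(\theta_x+\zeta).$$
This law depends only on $t$. The variable $\theta_x+\theta_{x'}$ is independent of $\zeta$, and its variance tends to infinity as $t\to0$. In the limit, therefore, $\theta_x$ is uniform modulo $2\pi$ and independent of $\zeta$. Then $\mathbb E[B|\zeta]=2$ and $\mathbb E[B^2|\zeta]=5+\sin\zeta$, so the limit law has fifth moment $15\,\mathbb E\zeta\sin\zeta\ne0$. It is not symmetric, and the symmetric laws form a closed set containing $\mathcal G$. Hence, for small $t$, all these marginals are farther than an absolute $\eta_0$ from $\mathcal G$.

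If a cap $\{(y,u)>c\}$ contains $j$ of our vectors, then $j^2c^2\le j+j^2t$, so $j\le2/c^2$. At least $c^2dn/(4(1+\ell))$ caps are therefore needed. It remains to take $d$ large. $\square$

**Remark.** Theorem 8 fails for subexponential vectors. Take $\xi=G\otimes G-\mathrm{Id}$ in the space of symmetric $d\times d$ matrices. Every direction $w\otimes w$, with $w\in S^{d-1}$, has the marginal $g^2-1$. By concentration on $S^{d-1}$, covering these directions by caps of a fixed level takes a number of caps exponential in $d\asymp\sqrt n$.
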